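# No Variance Estimate Is Needed for a Valid Cross-Validation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms are usually compared by repeating an experiment on overlapping parts of one data set. The variance of the result has no universal unbiased estimator. Existing tests of an algorithm's performance rely on stability or on a normal limit, and both can fail in simple comparisons. This paper gives a test that needs none of these. Let any score, such as a difference of K-fold cross-validation errors, be computed on random subsamples containing a fixed fraction of the data. The main theorem shows that, if no single example is decisive, the dependence between these scores is asymptotically no worse than for a sample mean. With half-samples, the range of 39 scores is then a 95% confidence interval for the median score, and the ratio of lost to won experiments, slightly adjusted, is a valid p-value. The condition holds for every algorithm on a fixed finite sample space and for a broad class of unstable regression methods. It cannot be dropped. The number of repetitions is optimal within a factor of two for half-samples, and has the optimal exponent for every fraction. The proof is isoperimetric.

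**Keywords:** cross-validation, statistical comparisons of algorithms, subsampling, confidence intervals, Gaussian isoperimetry

## 1. Introduction

An experimenter who finds that one algorithm beats another wants to know whether it would also win on a new data set. With a single data set, the experiment can only be repeated on overlapping subsets, so the repetitions are dependent (Dietterich, 1998; Nadeau and Bengio, 2003). Bengio and Grandvalet (2004) took a normal limit for granted, which reduces the question to the variance of cross-validation. They proved that this variance has no universal unbiased estimator, and left open how significance should be assessed.

Most later work has stayed with the variance. Under stability conditions there are central limit theorems and consistent variance estimators (Austern and Zhou, 2020; Bayle et al., 2020). Exact variance formulas and further limit theorems have followed (O'Connell and Speiser, 2026; Pintelas, 2026). However, the stability conditions fail even for a comparison of two Lasso fits (Bayle et al., 2026). Du et al. (2026) show that the usual corrected t-test can exceed its level for every design, and that a correct error bar need not give a correct test. They obtain intervals for all learners, but their target is the risk of the models that were fitted. For the performance of the algorithm itself, Luo and Barber (2024) prove that an assumption-free black-box test has little power unless the data set is many times larger than a training set.

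Resampling theory leaves the same gap.

- Six disjoint subsamples give a 95% interval for the median of any score (see Kuchibhotla et al., 2024), but each experiment then uses a sixth of the data.
- General subsampling theory uses a vanishing fraction of the data (Politis and Romano, 1994).
- Intervals formed from random half-samples go back to Hartigan (1969). Their justification rests on symmetry or asymptotic normality (Hartigan, 1975; Wu, 1990).
- The assumption-free bound for half-samples used in stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013) cannot certify a level below 1/4 for a median.

We show that there is only one obstacle to testing on large overlapping subsamples: individual examples whose presence changes the probability of winning by a non-vanishing amount. Without such examples, Hartigan's range interval is valid for every score, whatever its rate of convergence or limit law. The same holds, with explicit constants, for subsamples containing any fixed fraction of the data. The target is the median score at the subsample size. We also derive intervals for the expected prediction error, under a necessary additional hypothesis, and for the median true risk.

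The method comes from Gaussian isoperimetry. For a function of a Gaussian sample mean, our main theorem follows from the isoperimetric inequality and a gradient bound of Bakry and Ledoux (1996), and the bound for the range follows from Borell (1985). The "majority is stablest" theorems are counterparts on finite product spaces (Mossel et al., 2010; Isaksson and Mossel, 2012). Lemma 3 below adapts the inequality of Bobkov (1997) and its martingale proof (Barthe and Maurey, 2000), with third-moment error terms as in De et al. (2016). Our contributions are the theorem for subsampling from an arbitrary distribution, the condition under which it holds, and the resulting tests.

Section 2 defines the procedure and the condition. Sections 3 and 4 prove the main theorem, and Section 5 derives tests and intervals. Section 6 gives lower bounds. Section 7 verifies the condition for several classes of algorithms, and Section 8 treats special cases.

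## 2. General Framework

### 2.1 Measures of Performance

The data set $D=(z_1,\dots,z_n)$ consists of independent examples with law $P$. For a learning algorithm and a loss, PE denotes the expected loss of a fitted model on a new example. We write $\mathrm{EPE}(t)$ for the mean of PE over training sets of size $t$.

An *experiment* receives $s<n$ examples in random order, together with independent random numbers for its folds and seeds. It returns a real number $H$, its *score*. The score may be a hold-out error, a K-fold cross-validation error CV, or the difference $\Delta\mathrm{CV}$ between the errors of two algorithms. No moment of $H$ is assumed finite.

Given a threshold $q$, we call the event $H>q$ a *win*. The basic null hypothesis concerns an experiment on fresh data:

$$\Pr(H>q)\le 1/2. \tag{1}$$

For $H=\Delta\mathrm{CV}$ and $q=0$, it says that the second algorithm beats the first in at most half of all such experiments. Varying $q$ gives an interval for the median of $H$.

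The sample space, the distribution, the experiment and the threshold may all depend on $n$. Limits are taken along any such sequence with

$$\rho_n=s/n\to\rho\in(0,1).$$

In particular, the results cover algorithms that become indistinguishable as $n$ grows.

### 2.2 Repeated Experiments on Subsamples

Draw $B$ subsets $S_1,\dots,S_B$ of $\{1,\dots,n\}$, each of size $s$, uniformly and independently. Run the experiment on each, with new random numbers, to obtain $H_1,\dots,H_B$. Let $N$ be the number of these experiments that are not won.

Write $h(z_S)=\Pr(H>q\mid z_S)$ for the probability of a win on the examples indexed by $S$. This function is symmetric. With $E_S$ denoting the average over subsets of size $s$, the *winning frequency* of the data set is

$$U=E_S\,h(z_S).$$

We have $EU=\Pr(H>q)$. Given $D$, the count $N$ is binomial with parameters $B$ and $1-U$. The law of $U$ therefore describes all the dependence between the wins.

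### 2.3 Decisive Examples

Let $U_{-i}$ be the average of $h(z_S)$ over the subsets that avoid $i$. The *influence* of example $i$ is

$$\delta_i=U-U_{-i}=\rho_n\big(E_S[h\mid i\in S]-E_S[h\mid i\notin S]\big). \tag{2}$$

Our assumption is an analogue of Lindeberg's condition.

**Condition (L).** *No example is decisive: $\max_i|\delta_i|\to0$ in probability.*

This is not a stability condition. Replacing one example may change the fitted model and the score completely. Condition (L) only excludes an example that pushes the outcome in the same direction across subsamples by a non-vanishing amount.

### 2.4 Generic Notations

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. The Gaussian isoperimetric function is $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. It satisfies $I(1-u)=I(u)$ and $II''=-1$. We write $E_i$ for integration over $z_i$ alone, and set

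$$\kappa=\sqrt{\frac{\rho}{1-\rho}},\qquad \kappa_n=\sqrt{\frac{\rho_n}{1-\rho_n}\,\frac{n}{n-1}},\qquad \Gamma=\Big(\sum_i\delta_i^2\Big)^{1/2}.$$

Half-samples have $\kappa=1$. The definitions of $U$, $\delta_i$ and $\Gamma$ apply to any real symmetric function $h$, and $\delta_i$ is linear in $h$.

## 3. Structure of the Influences

The vector of influences plays the role of a gradient of $U$. We first bound its length. Part 1 of the next lemma is essentially the stability of bagging (Soloff et al., 2024).

**Lemma 1**

1. *For every real $h$ and every data set, $\Gamma\le\kappa_n(E_Sh^2)^{1/2}$.*
2. *If $0\le h\le1$ and (L) holds, then*
$$\sum_iE|\delta_i|^3\to0\qquad\text{and}\qquad E\big(\Gamma-\kappa I(U)\big)_+\to0.$$

**Proof**
Fix the data and assume $\Gamma>0$. The $\delta_i$ sum to zero. Hence $\sum_{i\in S}\delta_i$ has mean zero and variance $\rho_n(1-\rho_n)\Gamma^2n/(n-1)$. Let $W$ be this sum divided by its standard deviation. The covariance of $h(z_S)$ with $1_{i\in S}$ is $(1-\rho_n)\delta_i$, so

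$$\Gamma=\kappa_nE_S[hW]. \tag{3}$$

The Cauchy–Schwarz inequality gives part 1.

In part 2, $\Gamma$ is therefore bounded. With $M=\max_i|\delta_i|$, the first claim follows from $\sum_i|\delta_i|^3\le M\Gamma^2$.

For every real $a$ we have $hW\le ah+(W-a)_+$. Let $d$ be the Wasserstein distance of order one between the conditional law of $W$ and the law of $G$. Then

$$E_S[hW]\le\inf_a\big\{aU+E(G-a)_+\big\}+d=I(U)+d. \tag{4}$$

The central limit theorem for sampling without replacement (Hájek, 1960) states that $W$ is asymptotically standard normal if $\rho_n\to\rho\in(0,1)$ and $M/\Gamma\to0$. Since $W$ has variance one, this implies $d\to0$.

Consider any sequence of data sets on which $M\to0$. Where $\Gamma\le\sqrt M$, the quantity $\Gamma$ itself tends to zero. Elsewhere $M/\Gamma<\sqrt M$, so $d\to0$. By (3) and (4), $(\Gamma-\kappa I(U))_+\to0$ along the sequence. Under (L) this convergence holds in probability, and by boundedness in mean.

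Q.E.D.

The next lemma lets us pass from deleting an example to integrating it out. It uses the orthogonal decomposition of Hoeffding (1948),

$$h(z_S)=Eh+\sum_{\emptyset\ne J\subseteq S}h_{|J|}(z_J),$$

in which each $h_j$ is symmetric and has mean zero in each argument. The variance at order $j$ is $w_j=\binom sjEh_j^2$, and $\sum_jw_j=\mathrm{Var}[h]$.

**Lemma 2** *For every symmetric square-integrable $h$,*

$$\sum_iE\delta_i^2\le\frac1{1-\rho_n}\sum_jj\rho_n^jw_j,\qquad \sum_iE(E_i\delta_i)^2\le\frac1{n(1-\rho_n)}\sum_jj^2\rho_n^jw_j.$$

*In particular, the second sum is $O(1/n)$ when $0\le h\le1$.*

**Proof**
The order-$j$ terms of $U$ and $U_{-i}$ are $\binom sjV$ and $\binom sjV'$. Here $V$ averages $h_j$ over all $j$-subsets, and $V'$ averages it over those that avoid $i$. Orthogonality gives

$$EV^2=EVV'=\frac{Eh_j^2}{\binom nj},\qquad EV'^2=\frac n{n-j}EV^2,\qquad E_iV=\frac{n-j}nV'.$$

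With $a_j=\binom sj/\binom nj$, it follows that

$$E\delta_i^2=\sum_j\frac j{n-j}a_jw_j,\qquad E(E_i\delta_i)^2=\sum_j\frac{j^2}{n(n-j)}a_jw_j.$$

Finally, $a_j\le\rho_n^j$ and $n-j\ge n(1-\rho_n)$.

Q.E.D.

The last ingredient is an isoperimetric inequality on an arbitrary product space. It has the Gaussian constant, at the price of a third-order error.

**Lemma 3** *Let $F=F(z_1,\dots,z_n)$ take values in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$, and put $\Delta_iF=F-E_iF$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$I(EF)\le E\Big(I(F)^2+\sum_i(\Delta_iF)^2\Big)^{1/2}+C_\varepsilon\sum_iE|\Delta_iF|^3.$$

**Proof**
Let $\mathcal F_k$ be generated by $z_1,\dots,z_k$. Put $M_k=E[F\mid\mathcal F_k]$ and $d_k=M_k-M_{k-1}=E[\Delta_kF\mid\mathcal F_k]$. Define the vectors

$$X_k=\big(I(M_k),\ (E[\Delta_jF\mid\mathcal F_k])_{j\le k}\big),$$

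$$Y_k=\big(I(M_{k-1})+I'(M_{k-1})d_k,\ (E[\Delta_jF\mid\mathcal F_k])_{j<k}\big).$$

Then $E[Y_k\mid\mathcal F_{k-1}]=X_{k-1}$. Jensen's inequality for the Euclidean norm gives $E|X_{k-1}|\le E|Y_k|$.

Since $(I^2)''=2I'^2-2$, Taylor's formula gives, for $a$ and $a+d$ in $[\varepsilon,1-\varepsilon]$,

$$\big(I(a)+I'(a)d\big)^2\le I(a+d)^2+d^2+c_\varepsilon|d|^3.$$

The last coordinate of $X_k$ is $d_k$, so $|Y_k|^2\le|X_k|^2+c_\varepsilon|d_k|^3$. As $|X_k|\ge I(\varepsilon)$, we obtain

$$E|X_{k-1}|\le E|X_k|+\frac{c_\varepsilon}{2I(\varepsilon)}E|d_k|^3.$$

Sum over $k$ and use $E|d_k|^3\le E|\Delta_kF|^3$. The endpoints are $X_0=I(EF)$ and $X_n=(I(F),\Delta_1F,\dots,\Delta_nF)$.

Q.E.D.

## 4. No Score Is More Dependent than a Sample Mean

If $H$ is a sample mean with finite variance, the limit of $U$ has the form $\Phi(a+\kappa G)$. The main theorem says that, on the scale $\Phi^{-1}$, every other score gives a contraction of this law.

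**Theorem 4** *Assume (L) and $\Pr(H>q)\to p\in(0,1)$. Every subsequential limit in law of $U$ is the law of*

$$\Phi(g(G)),$$

*where $g:\mathbb R\to\mathbb R$ is nondecreasing and $\kappa$-Lipschitz, and $E\,\Phi(g(G))=p$.*

**Proof**
Pass to a subsequence along which $U$ converges in law to $U_\infty$. Then $EU_\infty=p$.

*A functional inequality.* Let $f:[0,1]\to[\varepsilon,1-\varepsilon]$ be twice continuously differentiable, and put $F=f(U)$. We have

$$F-f(U_{-i})=f'(U_{-i})\delta_i+r_i,\qquad |r_i|\le C\delta_i^2,$$

where constants may depend on $f$. Since $U_{-i}$ does not depend on $z_i$,

$$\Delta_iF=f'(U_{-i})(\delta_i-E_i\delta_i)+r_i-E_ir_i.$$

Also $|f'(U_{-i})-f'(U)|\le C|\delta_i|$ and $|\delta_i|\le1$. Lemmas 1 and 2 therefore give

$$\sum_iE|\Delta_iF|^3\le C\sum_iE|\delta_i|^3\to0,$$

$$\sum_iE\big(\Delta_iF-f'(U)\delta_i\big)^2\le C\sum_i\big(E\delta_i^4+E(E_i\delta_i)^2\big)\to0.$$

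By Lemma 3 and the triangle inequality,

$$I(Ef(U))\le E\,I(f(U))+E\big[|f'(U)|\,\Gamma\big]+o(1).$$

Applying part 2 of Lemma 1 and passing to the limit yields

$$I(Ef(U_\infty))\le E\,I(f(U_\infty))+\kappa\,E\big[|f'(U_\infty)|\,I(U_\infty)\big]. \tag{5}$$

This extends to smooth $f$ with values in $[0,1]$: apply it to $\varepsilon+(1-2\varepsilon)f$ and let $\varepsilon\to0$.

*A differential inequality.* Let $\Psi$ be the distribution function of $U_\infty$, and let $u\in(0,1)$ be a point where $\Psi$ is differentiable. In (5), take $f$ equal to 0 on $[0,u]$ and to 1 on $[u+\eta,1]$, with $0\le f'\le(1+\eta)/\eta$. As $\eta\to0$, the first term on the right vanishes, and we obtain

$$I(\Psi(u))\le\kappa\,I(u)\,\Psi'(u). \tag{6}$$

*Integration.* The function $\Lambda(y)=\Phi^{-1}(\Psi(\Phi(y)))$ is nondecreasing and right-continuous, with values in $[-\infty,\infty]$. By (6), $\Lambda'\ge1/\kappa$ almost everywhere on the interval where $\Lambda$ is finite. A nondecreasing function increases by at least the integral of its derivative. Hence

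$$\Lambda(y+\kappa r)\ge\Lambda(y)+r\qquad(y\in\mathbb R,\ r\ge0), \tag{7}$$

the cases with infinite values following from monotonicity.

If $\Lambda$ were identically $+\infty$ or $-\infty$, then $U_\infty$ would be identically 0 or 1, contrary to $0<p<1$. Thus (7) implies that $\Lambda(y)\to\pm\infty$ as $y\to\pm\infty$.

Define $g(x)=\min\{y:\Lambda(y)\ge x\}$. This function is finite and nondecreasing, and (7) gives $g(x+r)\le g(x)+\kappa r$. Finally,

$$\Pr(g(G)\le y)=\Pr(G\le\Lambda(y))=\Psi(\Phi(y)),$$

so $\Phi(g(G))$ has the law of $U_\infty$.

Q.E.D.

## 5. Tests and Confidence Intervals

Theorem 4 bounds the probability that one data set makes nearly all the repetitions agree. To state the bounds, define

$$\gamma_B(p)=E\Big[\Phi\big(\sqrt{1+\kappa^2}\,\Phi^{-1}(p)+\kappa G\big)^B\Big],\qquad \pi(\beta)=\min\Big\{1,\ \frac{\Phi(\Phi^{-1}(\beta)/\kappa)}{1-\Phi(\Phi^{-1}(\beta)/\kappa)}\Big\}.$$

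Neither quantity depends on the algorithm or the distribution. For half-samples, $\gamma_B(1/2)=1/(B+1)$ and $\pi(\beta)=\min\{1,\beta/(1-\beta)\}$.

**Theorem 5** *Fix $B$ and $p\in(0,1)$. Assume (L) and $\limsup\Pr(H>q)\le p$.*

1. *We have $\limsup\Pr(N=0)\le\gamma_B(p)$.*
2. *If $p=1/2$, $\rho\ge1/2$ and $0\le k\le B-2$, then*
$$\limsup\Pr(N\le k)\le E\,\pi(\beta),\qquad\beta\sim\mathrm{Beta}(k+1,B-k).$$
*For half-samples, the right side is at most $(k+1)/(B-k-1)$.*

**Proof**
The conditional probabilities given $D$ are polynomials in $U$. It is therefore enough to bound their expectations under each subsequential limit $U_\infty$. Let $p'=EU_\infty\le p$. The case $p'=0$ is immediate. Otherwise write $U_\infty=\Phi(g(G))$ as in Theorem 4.

*Part 1.* Put $g^*(x)=\sqrt{1+\kappa^2}\,\Phi^{-1}(p')+\kappa x$ and $U^*=\Phi(g^*(G))$, so that $EU^*=p'$. The function $g^*-g$ is continuous and nondecreasing. Equality of the means forces it to vanish at some $x_0$.

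Let $u_0=\Phi(g(x_0))$. Then $U_\infty$ always lies between $u_0$ and $U^*$. The convex function $u^B-Bu_0^{B-1}u$ has its minimum at $u_0$, so its value at $U_\infty$ is at most its value at $U^*$. Taking expectations gives

$$EU_\infty^B\le E(U^*)^B=\gamma_B(p')\le\gamma_B(p).$$

*Part 2.* We claim that, for every $x$,

$$v\,(2-u)\le1,\qquad\text{where } u=\Phi(x),\quad v=\Phi(g(x)/\kappa). \tag{8}$$

Write $g(x)=\kappa(x+a)$. If $a\le0$ then $v\le u$, and if $x+a\le0$ then $v\le1/2$. In both cases (8) holds. Assume now that $a$ and $x+a$ are positive.

Put $Y=\min(G,x)+a$. Monotonicity and the Lipschitz bound give $g(G)\ge\kappa Y$, so $E\Phi(\kappa Y)\le1/2$. For every $c>0$,

$$E\Phi(cY)-\tfrac12=c\int_0^\infty\varphi(cy)\big[\Pr(Y>y)-\Pr(Y<-y)\big]\,dy.$$

The bracket is positive for $y<x+a$ and negative for $y>x+a$. The ratio $\varphi(y)/\varphi(\kappa y)$ is nondecreasing on $[0,\infty)$ because $\kappa\ge1$. Hence the integral for $c=1$ is at most the integral for $c=\kappa$ times the value of this ratio at $x+a$. It follows that $E\Phi(Y)\le1/2$.

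Since $\Phi$ is log-concave, $\Phi(y+a)/\Phi(y)$ is nonincreasing. Thus $\Phi(y+a)\ge(v/u)\Phi(y)$ for $y\le x$, and

$$\frac12\ge E\Phi(Y)\ge\frac vu\cdot\frac{u^2}2+(1-u)v=\frac{v(2-u)}2.$$

This proves (8).

Inequality (8) reads $(1-v)/v\ge1-u$. It gives $\pi(1-U_\infty)\ge\Phi(-G)$, and the right side is uniform on $[0,1]$. As $\pi$ is nondecreasing,

$$\Pr(1-U_\infty\le b)\le\pi(b)\qquad(0<b<1).$$

A binomial variable with parameters $B$ and $1-U_\infty$ is at most $k$ with the same probability that an independent $\mathrm{Beta}(k+1,B-k)$ variable exceeds $1-U_\infty$. Conditioning on this variable proves the bound. For half-samples, use $E[\beta/(1-\beta)]=(k+1)/(B-k-1)$.

Q.E.D.

For half-samples, an asymptotically valid p-value for (1) is therefore

$$\frac{\text{number of experiments lost}+1}{\text{number of experiments won}-1}.$$

Ties count as losses, and the value is set to one if fewer than two experiments are won.

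To obtain intervals, apply Theorem 5 to both $(H,q)$ and $(-H,-q)$. We say that (L) holds *on both sides* if it holds for these two choices. Let $H_{(1)}\le\dots\le H_{(B)}$ be the ordered scores. The event $q<H_{(k+1)}$ is exactly $N\le k$, which gives the following.

**Corollary 6** *Let $q$ be a median of $H$, and assume (L) on both sides. The asymptotic probability that $[H_{(k+1)},H_{(B-k)}]$ misses $q$ is at most twice the corresponding bound in Theorem 5 with $p=1/2$. With half-samples, each of the following intervals has asymptotic coverage at least 95%:*

- *the range of 39 scores;*
- *the interval from the fifth smallest to the fifth largest of 205 scores.*

These intervals adapt to the unknown scale of the score. Each $H_b$ has the law of $H$, so the length is $O_P(\sigma_n)$ whenever $H-q=O_P(\sigma_n)$. For the same reason, the tests have power tending to one whenever $\Pr(H>q)\to1$.

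In the classical case, this generality costs almost nothing.

**Proposition 7** *Let $P$ be fixed, and suppose that $H=\mu_n+s^{-1}\sum_{i\le s}\xi(z_i)+o_P(n^{-1/2})$, where $E\xi=0$ and $E\xi^2=\sigma^2\in(0,\infty)$. Then*

$$\big(\sqrt n\,(H_b-\mu_n)/\sigma\big)_{b\le B}\ \to\ (G+G_b/\kappa)_{b\le B}$$

*in law, with $G,G_1,\dots,G_B$ independent and standard normal. If $\Pr(H>q)\to p$, part 1 of Theorem 5 holds with equality.*

**Proof**
For $a\ne b$, we have $|S_a\cap S_b|/n\to\rho^2$ in probability. Given the subsets, the Lindeberg central limit theorem applies to the linear terms. Their covariances $n|S_a\cap S_b|/s^2$ tend to 1 for $a\ne b$ and to $1/\rho=1+\kappa^{-2}$ for $a=b$. This identifies the limit.

Given $G$, the limiting wins are independent with probability $\Phi(c+\kappa G)$ for a constant $c$. The mean of this probability is $p$, so $c=\sqrt{1+\kappa^2}\,\Phi^{-1}(p)$.

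Q.E.D.

In this setting, take $\rho\ge1/2$ and let $B\to\infty$ after $n$, with $\pi(k/B)\to\alpha$. The half-length of the interval, in units of $\sigma/\sqrt n$, tends to $\Phi^{-1}(1/(1+\alpha))$. At 95% coverage this is 1.97. The normal interval with known variance has half-length 1.96.

## 6. Limits for Any Test

We now ask whether another design or another test could use fewer experiments, or dispense with (L).

A *design* is any collection of $B$ subsets of size $s$, chosen independently of the data. A *test* is any function, possibly randomized, of the design and the scores. We take $q=0$ and measure power against the easiest alternative, the score that always equals 1. In this section $\rho=s/n$ exactly.

**Theorem 8** *Fix a design and a test.*

1. *Suppose the test has level $\alpha$ when $H$ is the sign of the sum of $s$ standard normal examples. Then its power is at most $\alpha/\omega_B$, where*
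$$\omega_B=E\big(1-B\,\Phi(-\kappa G)\big)_+.$$
*For half-samples, $\omega_B=1/(2B)$. For every fixed $\rho$, both $\omega_B$ and $\gamma_B(1/2)$ are $B^{-1/\kappa^2+o(1)}$ as $B\to\infty$.*
2. *Suppose the test has level $\alpha$ for all scores satisfying (1). Then its power is at most $2^{1/\rho}\alpha$, whatever the value of $B$.*

**Proof**
Suppose that, for some null score, all $B$ scores equal 1 with probability at least $\omega$ given the design. On this event the test has the same input as under the alternative. Its level is therefore at least $\omega$ times its power.

For part 1, put $G=n^{-1/2}\sum_iz_i$. The standardized sum over $S_b$ equals $\sqrt\rho\,G+\sqrt{1-\rho}\,G_b$, where $G_b$ is standard normal and independent of $G$. A union bound, given $G$ and the design, shows that $\omega=\omega_B$ is admissible.

Let $X=\Phi(-\kappa G)$. For $\kappa=1$, $X$ is uniform and $\omega_B=1/(2B)$. In general,

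$$\Pr(X\le x)=\Phi(\Phi^{-1}(x)/\kappa)=x^{1/\kappa^2+o(1)}\qquad(x\to0).$$

The stated exponent follows because, for every $\varepsilon\in(0,1)$,

$$\tfrac12\Pr\big(X\le\tfrac1{2B}\big)\le\omega_B\le E(1-X)^B=\gamma_B(\tfrac12)\le\Pr(X\le B^{\varepsilon-1})+e^{-B^\varepsilon}.$$

For part 2 we use a rare example, as in Luo and Barber (2024). Mark a set of probability $1-2^{-1/s}$. Let $H=1$ if the subsample avoids this set, and $H=-1$ otherwise. Then (1) holds with equality, and the whole data set avoids the marked set with probability $2^{-n/s}$.

Q.E.D.

Both null scores are differences between the errors of two classifiers. Take a constant label, and let the training set determine which of the two classifiers predicts it.

The score in part 1 satisfies (L), by Proposition 9 below. For one-sided level $\alpha$ and full power, half-samples thus require at least $1/(2\alpha)$ experiments, while Theorem 5 uses $\lceil1/\alpha\rceil-1$. For a general fraction, the number that is necessary and asymptotically sufficient is

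$$B=(1/\alpha)^{\rho/(1-\rho)+o(1)}\qquad(\alpha\to0). \tag{9}$$

## 7. Scores without Decisive Examples

Condition (L) cannot be fully checked on the data, since a decisive example may be absent from the sample. It can be proved from the form of the experiment.

Below, *fold sums* are the sums of a vector $\psi(z)$ over a fixed number of groups that partition the subsample. The groups are chosen independently of the data, and each has size of order $n$.

**Proposition 9** *Each of the following implies (L) on both sides.*

1. *(Continuous limits.) For some $\sigma_n>0$, we have $(H-q)/\sigma_n=f(X_n)+o_P(1)$. Here $X_n$ is the vector of fold sums of $\psi_n/\sqrt n$ and converges in law to a vector $X$ of fixed dimension. The function $f$ is continuous, $\Pr(f(X)=0)=0$, and $\max_{i\le n}|\psi_n(z_i)|=o_P(\sqrt n)$.*
2. *(Discrete data.) The support of $P$ is finite and its smallest probability $p_{\min}$ satisfies $np_{\min}\to\infty$. The experiment and the threshold are arbitrary.*
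3. *(Arbitrary functions of sums.) The score depends on the data only through fold sums of $\psi$, in any manner. Both $P$ and $\psi$ are fixed, $E|\psi|^2<\infty$, and some sum of independent copies of $\psi(z)$ has a density. The threshold is arbitrary.*
4. *(Small changes.) Let $H'$ be the score after one randomly chosen example is replaced by an independent copy, with the same random numbers. For some sequence $\varepsilon_n\ge0$,*
$$\Pr(|H-q|\le\varepsilon_n)\to0\qquad\text{and}\qquad n\Pr(|H-H'|>\varepsilon_n)\to0.$$

**Proof**
The hypotheses are invariant under a change of sign, so one side suffices. We use two observations.

- By (2), $\delta_i$ is $\rho_n$ times the average change in $h$ when $z_i$ is swapped for an example $z_j$ outside the subsample.
- By linearity, (L) holds for $h$ if, for each $\varepsilon>0$, there is a sequence $h'$ satisfying (L) with $\limsup\sum_iE\,\delta_i(h-h')^2\le\varepsilon$.

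*Part 1.* The indicator of $\{f>0\}$ is almost surely continuous at $X$. For every $\varepsilon>0$, there is therefore a Lipschitz function $u$ with values in $[0,1]$ such that $\limsup E(1_{H>q}-u(X_n))^2\le\varepsilon$.

Put $h'=E[u(X_n)\mid z_S]$. A swap changes $h'$ by at most a constant times $\max_i|\psi_n(z_i)|/\sqrt n$, so $h'$ satisfies (L). Lemma 1 gives $\limsup\sum_iE\,\delta_i(h-h')^2\le\kappa^2\varepsilon$.

*Parts 2 and 3.* Fix $\eta\in(0,1)$. Let $h'$ be the conditional mean of $h$ after $r=\lceil\eta s\rceil$ randomly chosen arguments are redrawn from $P$. This multiplies the component of order $j$ by $\binom{s-r}j/\binom sj$, which tends to $(1-\eta)^j$. By Lemma 2,

$$\limsup_n\sum_iE\,\delta_i(h-h')^2\le\frac1{1-\rho}\sup_j\,j\rho^j\big(1-(1-\eta)^j\big)^2.$$

The right side tends to zero with $\eta$. It remains to show that, for fixed $\eta$, the largest effect of a swap on $h'$ tends to zero in probability.

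In part 2, $h$ is a function of the counts of the possible values. Consider the counts of $r$ fresh examples and one example equal to $z$. Their likelihood ratio with respect to the counts of $r+1$ fresh examples is $C_z/((r+1)P(z))$, where $C_z$ is the count of $z$. The total variation distance is thus at most $\frac12((r+1)p_{\min})^{-1/2}$. A swap changes $h'$ by at most twice this quantity, which tends to zero.

In part 3, condition on the folds and on the positions that are redrawn. For some $c>0$, every fold contains at least $r'=\lfloor cn\rfloor$ redrawn examples, with probability tending to one. A swap shifts at most one fold sum, by $\psi(z_j)-\psi(z_i)$. Let $T$ be a sum of $r'$ independent copies of $\psi(z)$. The swap then changes $h'$ by at most

$$o(1)+d_{\mathrm{TV}}\big(T,\ T+\psi(z_j)-\psi(z_i)\big).$$

Prokhorov's theorem states that the central limit theorem holds in total variation when the second moment is finite and some sum has a density (see Bally and Caramellino, 2016, for the multivariate statement). The finite second moment also gives $\max_i|\psi(z_i)|=o_P(\sqrt n)$. The distance above therefore tends to zero in probability, uniformly in $i$ and $j$.

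*Part 4.* We have

$$|1_{H>q}-1_{H'>q}|\le1_{|H-q|\le\varepsilon_n}+1_{|H-H'|>\varepsilon_n}.$$

Average this over the swaps of $z_i$ and multiply by $\rho_n=\Pr(i\in S)$. The result is

$$|\delta_i|\le\Pr(|H_1-q|\le\varepsilon_n\mid D)+b_i,$$

where $b_i\ge0$ and $Eb_i\le\Pr(|H-H'|>\varepsilon_n)$. The first term does not depend on $i$, and $\max_ib_i\le\sum_ib_i$. Hence $E\max_i|\delta_i|\to0$.

Q.E.D.

Part 1 covers asymptotically linear scores and the chi-square limits of nested model comparisons. Part 2 covers every learning algorithm, including any tuning or selection that it performs. We give one example for each of the other parts.

**Example 1** *Linear regression with arbitrary selection.*

Let $z=(x,y)\in\mathbb R^{d+1}$ have a fixed density and finite fourth moments, and use the quadratic loss. Let $\psi(z)$ list the monomials of degrees one and two. A sum of $d+2$ copies of $\psi(z)$ has a density, because the map from the points to this sum is a submersion wherever they are affinely independent.

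Consider algorithms that compute a linear predictor from the first two empirical moments of the training set. Their scores CV and $\Delta\mathrm{CV}$ are functions of the fold sums, so part 3 applies. This includes least squares, ridge, the Lasso, stepwise selection and best subset selection, with any sequence of penalties. In particular, it includes the relatively unstable Lasso comparisons of Bayle et al. (2026), with the median score as target.

**Example 2** *Nearest neighbors.*

Let $x\in\mathbb R^d$ have a fixed density, and let the label be binary with Bayes error $R^*>0$. Let $H$ be the hold-out error of the $k$-nearest-neighbor rule, for fixed $k$, with training and test sets both of order $n$. We check part 4 with $\varepsilon_n=n^{-3/4}$.

Given the training set, the number of test errors is binomial with parameter in $[R^*,1-R^*]$. Hence $\Pr(|H-q|\le\varepsilon_n)=O(n^{-1/4})$ for every $q$.

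Replacing a test example changes $H$ by $O(1/n)$. Replacing a training example affects only the test points that have the old or new input among their $k$ neighbors. Around either input, cover $\mathbb R^d$ by a fixed number of cones of angular diameter below $\pi/3$ (Devroye et al., 1996, Chapter 5). In each cone, ordered by distance, an affected test point precedes the $k$th other training point.

Given the locations, the training and test roles are allocated uniformly. The probability that a cone contains more than $r$ affected points is therefore at most $\binom{r+k}kc^r$, for a constant $c<1$. Taking $r$ to be a small multiple of $n^{1/4}$ gives $n\Pr(|H-H'|>\varepsilon_n)\to0$.

## 8. Special Cases

This section transfers the results from the median score to the two usual measures of performance, and then considers leave-one-out cross-validation.

### 8.1 Expected Prediction Error

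The mean of a cross-validation score is EPE at its training size. This can be made equal to the target of ordinary K-fold cross-validation on all $n=Km$ examples. For even $m$, run $(2K-1)$-fold cross-validation on subsamples of size $s=n-m/2$. Each model is then trained on $n-m$ examples.

**Corollary 10** *Let $q=EH$, and assume (L) on both sides.*

1. *If $(H-q)/\sigma_n$ converges to a continuous law symmetric about zero, for some $\sigma_n>0$, then the coverage bounds of Corollary 6 hold for $EH$.*
2. *If the kurtosis of $H$ is at most $\tau$, the range of $B$ scores misses $EH$ with asymptotic probability at most $2\gamma_B(1-1/(4\tau))$. This bound tends to zero as $B\to\infty$.*

**Proof**
In part 1, both $\Pr(H>q)$ and $\Pr(H<q)$ tend to $1/2$, and Theorem 5 applies.

For part 2, put $X=H-EH$. The Cauchy–Schwarz and Hölder inequalities give

$$\tfrac14(E|X|)^2\le EX^2\,\Pr(X\le0),\qquad (EX^2)^3\le(E|X|)^2EX^4.$$

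Hence $\Pr(X\le0)\ge1/(4\tau)$, and the same holds for $-X$. Apply part 1 of Theorem 5. The limit in $B$ follows by dominated convergence.

Q.E.D.

Under (L), the normal limit assumed by Bengio and Grandvalet (2004) is thus enough for an interval on EPE, with no variance estimate.

Some hypothesis on the tails is necessary for the mean. Let $X$ be the standardized sum of normal examples, and put $H=1-1_{X>x}/\Phi(-x)$. This score has mean zero and satisfies (L). Yet all $B$ scores equal 1 with probability at least $1-B\Phi(-x)$, which is close to one for large $x$.

### 8.2 True Risk from Ordinary Repeated Cross-Validation

Theorem 5 does not require the score to be observable. We may take $H=\mathrm{PE}$ and $s=n-m$, so that $\kappa^2=K-1$. Run K-fold cross-validation $B$ times with independent random partitions, and let $F_b$ be the error on the first fold of run $b$.

**Corollary 11** *Let $K$ be fixed and let the loss take values in $[0,1]$. Let $q$ be a median of PE at training size $n-m$, and assume (L) on both sides for this score. For $\eta\in(0,1)$, put $w=\sqrt{\log(2B/\eta)/(2m)}$. Then*

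$$\liminf\Pr\Big(\min_bF_b-w\le q\le\max_bF_b+w\Big)\ge1-2\gamma_B(1/2)-\eta.$$

**Proof**
The $B$ training sets are independent uniform subsets, so Corollary 6 applies to the range of their true risks. By Hoeffding's inequality and a union bound, every $F_b$ is within $w$ of its true risk with probability at least $1-\eta$.

Q.E.D.

For two-fold cross-validation, 79 runs and $w=3/\sqrt n$ give 95% coverage. With $K$ folds, the exponent in (9) is $K-1$. This is a reason to prefer few folds when the purpose is a test: larger training sets remain possible, but they require many more repetitions.

### 8.3 Leave-One-Out Cross-Validation

For $s=n-1$ there are only $n$ distinct training sets. Part 1 of Theorem 8 applies with $B=n$ and $\kappa^2=n-1$, and dominated convergence gives $\omega_n\to1/2$. A level-$\alpha$ test based on these scores therefore has power at most $2\alpha+o(1)$, even against an algorithm that always wins.

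## 9. Conclusions

The dependence created by overlapping samples does not have to be estimated in order to compare algorithms. It can be bounded, and in the absence of decisive examples the worst case is the sample mean. This yields tests and intervals that require neither stability nor a normal limit, and that are nearly as short as the known-variance interval in the classical case.

The guarantees are asymptotic. We have not given a rate of convergence or studied finite-sample coverage numerically. The target is performance at a sample size that is a fixed fraction of $n$, and inference on its mean needs a hypothesis on the tails. The number of repetitions grows quickly as the fraction approaches one. Section 6 shows that neither this cost nor an assumption about rare examples can be avoided by a test that sees only the scores of a design fixed in advance.

## References

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

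D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281, 1996.

V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22(4):2442–2485, 2016.

F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Annales de l'Institut Henri Poincaré B*, 36(4):419–434, 2000.

A. Bayle, L. Janson, and L. Mackey. The relative instability of model comparison with cross-validation. In *International Conference on Machine Learning*, 2026. arXiv:2508.04409.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. In *Advances in Neural Information Processing Systems*, 2020.

Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, 5:1089–1105, 2004.

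S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *The Annals of Probability*, 25(1):206–214, 1997.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:1–13, 1985.

A. De, E. Mossel, and J. Neeman. Majority is stablest: Discrete and SoS. *Theory of Computing*, 12(4):1–50, 2016.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

T. G. Dietterich. Approximate statistical tests for comparing supervised classification learning algorithms. *Neural Computation*, 10(7):1895–1923, 1998.

H. Du, Z. Liu, X. Li, and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

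J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:361–374, 1960.

J. A. Hartigan. Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317, 1969.

J. A. Hartigan. Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values. *The Annals of Statistics*, 3(3):573–580, 1975.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics*, 189:347–396, 2012.

A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman. The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society, B*, 86(3):586–622, 2024.

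Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society, B*, 72(4):417–473, 2010.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, 52(3):239–281, 2003.

N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

E. Pintelas. The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595, 2026.

D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22(4):2031–2050, 1994.

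R. D. Shah and R. J. Samworth. Variable selection with error control: Another look at stability selection. *Journal of the Royal Statistical Society, B*, 75(1):55–80, 2013.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

C. F. J. Wu. On the asymptotic properties of the jackknife histogram. *The Annals of Statistics*, 18(3):1438–1452, 1990.
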